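# When Does Multi-Objective Stein Variational Gradient Descent Come to Rest?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Stein variational gradient descent (MOO-SVGD) is a deterministic method whose particles are meant to settle on diverse points of the Pareto front. We ask whether they settle at all. For strongly convex objectives, a Lipschitz multiple gradient and the Gaussian kernel, we prove a dichotomy. If the multiple gradient has a potential, the long-run speed of $n$ particles is $O(n^{-1/2})$. Otherwise, for every bandwidth and temperature, all large $n$ and almost every initialization, the particles move forever. A fixed fraction of them keep changing their trade-off between the objectives, and the mean speed and amplitude are bounded below independently of $n$. For quadratic problems with $m$ objectives, nonzero curl on the Pareto set and a small temperature $\alpha$, already $O(\log^m(1/\alpha))$ particles make every rest point near the Pareto set linearly unstable. Placing the kernel on objective values can remove the obstruction for two objectives, but in general it does not for three.

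## 1 Introduction

When a problem has several conflicting objectives, a useful output is a list of solutions that displays the available trade-offs. Liu, Tong and Liu [10] proposed to compute such a list with MOO-SVGD, which inserts the direction $g^*$ of multiple gradient descent (MGD) [5] into Stein variational gradient descent (SVGD) [9]. The direction $g^*$ draws the particles to the Pareto set, and a kernel repulsion spreads them out. As there is no noise, one expects these forces to reach a balance, at which point the list can be read off.

Existing theory does not examine this expectation. The results of [10] concern a density of infinitely many particles and its concentration near the Pareto set. Finite-particle results for SVGD [14, 3, 2, 16] require a target density, and there is none when $g^*$ is not a gradient. In that case a smooth stationary density must carry a current. But a finite system always has rest points, and it could freeze at one of them.

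In this work, we show that with enough particles this almost never happens. Whenever the particles are nearly at rest, the flow expands volume in configuration space at a rate of about $n/\alpha$ times the squared Stein discrepancy. For a non-gradient field, that discrepancy has a positive floor. Bounded trajectories cannot expand volume forever, so the particles must keep moving. We show that this motion changes the differences between the objectives, and is therefore visible along the front.

We then quantify the effect for quadratic objectives. The floor has exact order $\alpha$, and polylogarithmically many particles destabilize all rest points near the Pareto set. We also treat the kernel on objective values, which [10] uses in its experiments but not in its concentration theorem.

## 2 Background

Let $F=(f_1,\dots,f_m):\mathbb R^d\to\mathbb R^m$ with $m\ge2$. Indices $a,b$ refer to objectives and $i,j$ to particles. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

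**Assumption 1.** *Each $f_a$ is $C^2$ and $c_1I\preceq\nabla^2f_a\preceq c_2I$, where $0<c_1\le c_2<\infty$.*

For $\lambda$ in the probability simplex $\Lambda$, let $x_\lambda$ minimize $f_\lambda=\sum_a\lambda_af_a$. The Pareto set is $\mathcal P=\{x_\lambda:\lambda\in\Lambda\}$, and the Pareto front is $F(\mathcal P)$.

**Definition 1** (Trade-off). *The trade-off of $x$ is $u(x)=(f_a(x)-f_m(x))_{a<m}\in\mathbb R^{m-1}$.*

Distinct points of the front have distinct trade-offs, since otherwise one would dominate the other. Thus $u$ measures position along the front.

**Multiple Gradient Descent** The multiple gradient $g^*(x)=\sum_a\lambda_a^*(x)\nabla f_a(x)$ is the shortest vector in the convex hull of the gradients. It vanishes exactly on $\mathcal P$. Its optimality conditions are

$$s_a:=\nabla f_a\cdot g^*-|g^*|^2\ge0,\qquad \lambda_a^*s_a=0. \tag{1}$$

Our first theorem allows other rules for choosing the weights.

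**Assumption 2.** *The field $g$ is locally Lipschitz, $g(x)\in\operatorname{conv}\{\nabla f_a(x)\}$ for all $x$, and $\|Dg(x)\|\le C\langle x\rangle^q$ almost everywhere, for some $C,q\ge0$.*

This covers $g=g^*$ under the Lipschitz hypothesis of [10, Theorem 3.2]. In general $g^*$ is only locally Hölder [15]. However, every problem satisfying Assumption 1 is covered after the usual ridge regularization [6], in which the weights minimize $|\nabla f_\lambda(x)|^2+\eta|\lambda|^2$ over $\Lambda$. These weights are $1/\eta$-Lipschitz in the Gram matrix of the gradients, so the resulting field $g_\eta$ satisfies Assumption 2 with $q=2$. Also $|g_\eta-g^*|^2\le|g_\eta|^2-|g^*|^2\le\eta$. Uniform limits of gradients are gradients, so if $g^*$ is not a gradient, neither is $g_\eta$ for small $\eta$.

**MOO-SVGD** We consider the *parameter kernel* and the *objective kernel*, respectively

$$k(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad k(x,y)=e^{-|F(x)-F(y)|^2/2\sigma^2}.$$

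Given a temperature $\alpha>0$ and a probability measure $\mu$, define

$$\xi(x,y)=-k(x,y)g(y)+\alpha\nabla_yk(x,y),\qquad v_\mu(x)=\int\xi(x,y)\,\mu(dy).$$

In continuous time, MOO-SVGD moves $X=(x_1,\dots,x_n)$ by

$$\dot x_i=v_\mu(x_i),\qquad \mu=\frac1n\sum_j\delta_{x_j}. \tag{2}$$

We abbreviate this as $\dot X=B(X)$. A *rest point* is a zero of $B$. For instance, with $g=g^*$, placing all particles at one Pareto point gives a rest point.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $S(\mu)=\|v_\mu\|_{\mathcal H^d}$. The reproducing property gives

$$-\langle v_\mu,\psi\rangle_{\mathcal H^d}=\int(g\cdot\psi-\alpha\nabla\cdot\psi)\,d\mu,\qquad\psi\in\mathcal H^d. \tag{3}$$

If $g=\nabla\phi$, then $S/\alpha$ is the kernel Stein discrepancy from the density proportional to $e^{-\phi/\alpha}$.

**Example 1.** *Let $f_a(x)=\frac12(x-z_a)^\top A(x-z_a)$ on $\mathbb R^2$, with*

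$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad z_1=(0,0),\qquad z_2=(1,-1).$$

*Writing $p=Ax$, we have $g^*=(p_1-\operatorname{clip}_{[0,1]}p_1,\ p_2)$. This field is globally Lipschitz, and its curl equals $1$ on the strip $0<p_1<1$.*

## 3 Persistent Motion Along the Pareto Front

We first give the general dichotomy (Section 3.1). We then bound the number of particles needed at low temperature (Section 3.2) and turn to the objective kernel (Section 3.3). Proofs are in Appendix A. We measure motion by

$$\operatorname{Speed}(T)=\frac1T\int_0^T\frac1n\sum_i\Big|\frac d{dt}u(x_i(t))\Big|\,dt.$$

### 3.1 A Dichotomy for the Parameter Kernel

Let $W=-\frac1n\sum_ig(x_i)\cdot\dot x_i$ be the rate at which the force $-g$ does work. We will use the identity

$$W=S^2-\frac\alpha n\operatorname{div}B+\frac\alpha nR, \tag{4}$$

where $R$ is a self-interaction term whose long-run average is bounded independently of $n$. Along almost every bounded trajectory, the long-run average of $\operatorname{div}B$ is at most zero. Hence the average work rate is at least the average of $S^2$, up to $O(1/n)$.

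A gradient field does bounded total work, which forces $S$ to be small. For any other field $S$ cannot be small, so the work grows linearly in time.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, use the parameter kernel, and fix $\alpha,\sigma>0$. There are $c,C,n_0>0$ such that the following holds for every $n\ge n_0$ and Lebesgue almost every $X(0)$.*

1. *If $g$ is not a gradient field, then $\liminf_{T\to\infty}\operatorname{Speed}(T)\ge c$. Moreover, at least $cn$ particles satisfy*
$$\limsup_{s,t\to\infty}|u(x_i(t))-u(x_i(s))|\ge c.$$
2. *If $g$ is a gradient field, then $\limsup_{T\to\infty}\operatorname{Speed}(T)\le C/\sqrt n$.*

*The same holds if $\sigma$ is a multiple of the current median distance between particles, clipped to a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.*

Claim 1 is our main result. It applies to Example 1, where the objective values therefore fail to converge, and adding particles does not make the oscillation vanish. Claim 2 is a pathwise form of the estimate in [3], included for comparison.

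### 3.2 How Many Particles Are Needed

For the rest of Section 3, let $g=g^*$ and

$$f_a(x)=\tfrac12(x-z_a)^\top A_a(x-z_a),\qquad A_a\succ0.$$

Let $\Omega$ be the open set on which $\nabla u_1,\dots,\nabla u_{m-1}$ are linearly independent. On $\Omega$ the weight problem is strongly convex, so $\lambda^*$ is unique and locally Lipschitz. Define

$$H_\lambda=\sum_a\lambda_aA_a,\qquad V_\lambda=\operatorname{span}\{\nabla u_a(x_\lambda):a<m\}.$$

If $\lambda$ is interior and $x_\lambda\in\Omega$, then $Dg^*(x_\lambda)=\Pi H_\lambda$, where $\Pi$ is the orthogonal projector onto $V_\lambda^\perp$. This matrix is symmetric exactly when $H_\lambda V_\lambda=V_\lambda$. So the hypothesis below says that $g^*$ has nonzero curl somewhere on $\mathcal P$.

A *linearization* of (2) is a matrix with blocks

$$J_{ij}=\delta_{ij}Dv_\mu(x_i)+\tfrac1nD_y\xi(x_i,x_j). \tag{5}$$

If $x_j$ lies on a kink of $g^*$, any element of the Clarke generalized Jacobian may be used for $Dg^*(x_j)$.

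**Theorem 3.2.** *Use the parameter kernel. Let $K$ be compact with $\mathcal P\subset K\subset\Omega$, and suppose $H_\lambda V_\lambda\ne V_\lambda$ for some $\lambda\in\Lambda$. There are $c,C,\alpha_0>0$, depending only on $F,\sigma,K$, such that for $0<\alpha\le\alpha_0$:*

1. *Every probability measure $\mu$ on $K$ has $S(\mu)\ge c\alpha$.*
2. *If $n\ge C/\alpha$, then $\liminf_{T\to\infty}\operatorname{Speed}(T)\ge c\alpha^2$ for almost every initialization whose trajectory stays in $\Omega^n$ and eventually remains in $K^n$.*
3. *If $n\ge C\log^m(1/\alpha)$, every linearization at every rest point in $K^n$ has an eigenvalue with real part at least $c\alpha$.*

The order in Claim 1 is exact, because $S(\delta_x)=\alpha\sqrt d/\sigma$ for $x\in\mathcal P$. The exponent in Claim 3 does not depend on $d$. Claim 3 also applies to the discrete update $X\leftarrow X+\epsilon B(X)$ at every step size, since $\operatorname{Re}\zeta>0$ implies $|1+\epsilon\zeta|>1$.

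### 3.3 Kernels on Objective Values

The objective kernel only sees test fields that are functions of $F$. One might hope that these are too few to detect a curl. With three objectives, they can detect that $g^*$ pushes obliquely at the boundary of $\mathcal P$.

**Theorem 3.3.** *Use the objective kernel. Suppose $A_a=A$ for all $a$, and $z_1,\dots,z_m$ are affinely independent.*

1. *Let $m\ge3$, and suppose the quadratic forms $w^\top Aw$ and $w^\top A^2w$ are not proportional on $\operatorname{span}\{z_m-z_a\}$. Then all claims of Theorem 3.2 hold for some compact neighborhood $K$ of $\mathcal P$, with $\log^{m+1}$ in place of $\log^m$.*
2. *Let $m=2$. For every $\alpha$ there is a probability measure $\mu_\alpha$ with $v_{\mu_\alpha}\equiv0$. As $\alpha\to0$, it converges to the uniform distribution on $\mathcal P$.*

Here $\Omega=\mathbb R^d$. In the first case, for small $\alpha$ and $n\ge C/\alpha$, almost no trajectory converges to a configuration near the Pareto set.

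## 4 Related Works

**Particle Methods for Pareto Fronts** The closest work is [10]. It decomposes $g^*$ into gradient and non-gradient parts at a stationary density. Its appendix remarks, without proof, that the second part may produce a limit cycle of densities. Theorem 3.1 concerns the finite system, and shows that persistent motion occurs for every non-gradient field satisfying our assumptions. Later work combines SVGD with hypernetworks [11]. Ren et al. [12] use $|g^*|^2$ as a potential in a stochastic particle method, which avoids the curl of $g^*$.

**Finite-Particle SVGD** Shi and Mackey [14] proved a finite-particle rate in Stein discrepancy. Banerjee, Balasubramanian and Ghosal [3] obtained the time-averaged rate $n^{-1/2}$ by differentiating the joint relative entropy. Identity (4) is their divergence computation, written without a potential. Recent results give long-time propagation of chaos [2], last-iterate consistency for target-adapted kernels [16], and local mean-field rates [4]. All of these assume a target density. Our Lemma A.4 is a non-gradient counterpart of the principle that Stein discrepancies identify limits of tight sequences [8].

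**Non-conservative Dynamics** The link between dissipation and phase-space contraction is classical in nonequilibrium statistical mechanics [13], and Lemma A.2 is a standard argument of that kind. The determinant estimate in Lemma A.6 is in the spirit of Bode's limits on feedback stabilization. Nonzero curl has also been noted in kernel drifting models [7].

## 5 Examples

These examples are analytic. We report no numerical experiments.

**Almost Every Pair of Quadratics** Let $m=2$, $d\ge2$ and $z_1\ne z_2$. Then $\mathcal P\subset\Omega$, since $\nabla u=\nabla f_\lambda=0$ would make both gradients vanish. Taking $\lambda=(0,1)$ shows that Theorem 3.2 applies whenever $A_1(z_2-z_1)$ is not an eigenvector of $A_2$. This excludes only a null set of problems.

**An Explicit Test Field** In Example 1, let $\psi=(p_1-\frac12-3p_2,\ 0)$. On the band $|p_2|\le1/6$ around $\mathcal P$, we have $g^*\cdot\psi\ge0$ and $\nabla\cdot\psi=-1$. The integrand in (3) is then at least $\alpha$, wherever the particles lie in the band. The proofs of Theorems 3.2 and 3.3 construct such fields inside $\mathcal H^d$.

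**A Pareto Set with Interior** Let $z_1,z_2,z_3$ form a triangle in $\mathbb R^2$, and let $A_a=A=\operatorname{diag}(1,1+\varepsilon)$. Then $\mathcal P$ is the triangle, and $g^*(x)=Ax-\operatorname{proj}_{A\mathcal P}(Ax)$ is Lipschitz. At $\varepsilon=0$ it is the gradient of $\frac12\operatorname{dist}(x,\mathcal P)^2$. For every $\varepsilon>0$, some edge is not an eigendirection of $A$, and $g^*$ has nonzero curl just outside that edge. Claim 1 of Theorem 3.1 and Claim 1 of Theorem 3.3 both apply, although $g^*$ vanishes on the whole triangle.

## 6 Conclusion, Limits, Impacts, and Open Questions

With the parameter kernel, a non-gradient drift and enough particles, MOO-SVGD almost never comes to rest. Our results do not exclude an approximately stationary empirical distribution, and they are compatible with the concentration bounds of [10]. They assume strong convexity, and their constants are not explicit and may depend badly on $d$. The trajectory statements are in continuous time and do not cover Adam.

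In practice, a stopping rule that waits for small updates may never fire, and a particle need not represent the same trade-off at different checkpoints. We do not know whether the polylogarithmic thresholds are sharp, or whether the motion is periodic or chaotic. It also remains open whether finitely many particles settle for two objectives with the objective kernel.

## A Proofs

Positive constants $c,C$ may change between lines. They never depend on $n$ or on the initialization. After the proof of Theorem 3.1, they are also independent of $\alpha$. We write

$$\overline h=\frac1T\int_0^Th\,dt,\qquad M_r=\int\langle x\rangle^r\,d\mu,$$

and limits of averages are taken as $T\to\infty$. We will use the standard fact that a finite measure whose distributional gradient is a finite measure has a Lebesgue density.

**Lemma A.1.** *If $g$ is differentiable at every $x_i$, then (4) holds with $R=\frac1n\sum_i(\nabla_y\cdot\xi)(x_i,x_i)$. At any rest point,*

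$$\sum_i\nabla\cdot v_\mu(x_i)=nS^2/\alpha. \tag{6}$$

*Proof.* Taking $\psi=v_\mu$ in (3) gives $S^2=W+\frac\alpha n\sum_i\nabla\cdot v_\mu(x_i)$. At a rest point $W=0$, which proves (6). Taking the trace in (5) gives $\operatorname{div}B=\sum_i\nabla\cdot v_\mu(x_i)+R$, which proves (4). $\square$

**Lemma A.2.** *Let $B$ be locally Lipschitz on an open set $O$, and fix a null set $\mathcal N$. For almost every point whose forward orbit is relatively compact in $O$, the orbit spends zero time in $\mathcal N$ and $\limsup\overline{\operatorname{div}B}\le0$.*

*Proof.* By exhaustion, it suffices to consider the set $E$ of points whose forward orbit stays in a given compact $Q\subset O$. Modify $B$ away from $Q$ to be globally Lipschitz. Its flow maps $\Phi_t$ are bi-Lipschitz, so the first assertion follows from Fubini's theorem. Liouville's formula, which is valid for Lipschitz fields [1], gives

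$$\int_E\exp\Big(\int_0^T\operatorname{div}B(\Phi_tX)\,dt\Big)dX=\operatorname{vol}(\Phi_TE)\le\operatorname{vol}(Q).$$

By Markov's inequality and Borel–Cantelli, for almost every $X\in E$ the inner integral is at most $2\log T$ for all large integers $T$. Since $\operatorname{div}B$ is essentially bounded, the conclusion extends to real $T$. $\square$

**Lemma A.3.** *In the setting of Theorem 3.1, every trajectory is bounded, and $\limsup\overline{M_r^2}\le C_r$ for each $r\ge0$.*

*Proof.* The assumptions give $|g(y)|\le C\langle y\rangle$ and $y\cdot g(y)\ge c|y|^2-C$. Also $\nabla_yk=k\,(x-y)/\sigma^2$. Writing $x=y+(x-y)$ and using Young's inequality, we obtain

$$x\cdot\xi(x,y)\le k(x,y)\big(-c\langle x\rangle^2+C\langle x-y\rangle^2\big). \tag{7}$$

For each $p$, the function $k(x,y)\langle x-y\rangle^p$ is bounded. Keeping only the negative term with $j=i$ therefore gives

$$\tfrac12\tfrac d{dt}|x_i|^2\le-\tfrac cn\langle x_i\rangle^2+C.$$

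So trajectories exist for all positive times and are bounded.

Let $p=2r+d+1$. Multiplying (7) by $p\langle x\rangle^{p-2}$ and applying Young's inequality again gives

$$\dot M_p\le-c\iint k(x,y)\langle x\rangle^p\,d\mu\,d\mu+C.$$

Let $Q_z=z+[0,1)^d$ for $z\in\mathbb Z^d$. The kernel is bounded below on $Q_z\times Q_z$, so the double integral is at least $c\sum_z\mu(Q_z)^2\langle z\rangle^p$. This is at least $cM_r^2$ by Cauchy–Schwarz, because $\sum_z\langle z\rangle^{-d-1}<\infty$. Integrating $\dot M_p\le-cM_r^2+C$ proves the lemma. $\square$

**Lemma A.4.** *In the setting of Theorem 3.1, suppose $g$ is not a gradient. For every $M$ there is $\gamma>0$ such that $M_2(\mu)\le M$ implies $S(\mu)^2\ge\gamma$.*

*Proof.* Otherwise there are measures $\mu_l$ with $M_2(\mu_l)\le M$ and $S(\mu_l)\to0$. Pass to a weak limit $\mu$, which is a probability measure with finite second moment. Each $\xi(x,\cdot)$ is bounded and continuous, and $|v_{\mu_l}(x)|\le S(\mu_l)$. Hence

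$$0=v_\mu=-k(\cdot,0)*(g\mu+\alpha\nabla\mu).$$

The Fourier transform of a Gaussian has no zeros, so $\alpha\nabla\mu=-g\mu$ as distributions.

Thus $\mu$ has a density $\rho\in W^{1,1}$. Since $g$ is continuous, repeated Sobolev embedding in $\alpha\nabla\rho=-g\rho$ shows that $\rho$ is continuous, and then that it is $C^1$. Along each line, $\rho$ solves a homogeneous linear ODE, so a zero of $\rho$ would force $\rho\equiv0$. Therefore $\rho>0$ and $g=-\alpha\nabla\log\rho$, a contradiction. $\square$

*Proof of Theorem 3.1.* For the parameter kernel,

$$(\nabla_y\cdot\xi)(x,x)=-\nabla\cdot g(x)-\alpha d/\sigma^2,$$

so $|R|\le CM_q$. Lemmas A.1–A.3 show that, for almost every initialization,

$$\liminf\big(\overline W-\overline{S^2}\big)\ge-C/n. \tag{8}$$

**Claim 1.** By Lemma A.3 and Markov's inequality, there is a constant $M$ such that $M_2\le M$ on a set of times of lower density at least $1/2$. Lemma A.4 and (8) give $\liminf\overline W\ge\gamma/4$ for $n\ge n_0$.

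We next express the work in terms of $u$. For every $\varepsilon>0$ there is $\ell\in C_c^\infty(\mathbb R^d;\mathbb R^{m-1})$ with $|\ell|\le1$ and

$$|g-\nabla f_m-Du^\top\ell|\le\varepsilon\langle x\rangle^2. \tag{9}$$

To construct it, note that weights representing $g$ at one point represent it within $\varepsilon/2$ nearby. A partition of unity yields smooth weights in $\Lambda$ with this accuracy everywhere. Multiply their first $m-1$ coordinates by a cutoff equal to one on a large ball. The additional error is at most $C\langle x\rangle$ outside the ball, which gives (9).

We have $|\dot x_i|\le CM_1$, so the error in (9) contributes at most $C\varepsilon M_2^2$ to $W$. The term $\nabla f_m$ contributes the time derivative of a bounded function. By Lemma A.3, we can fix $\varepsilon$, independently of $n$, so that

$$\liminf\frac1n\sum_iI_i\ge\frac\gamma8,\qquad I_i=-\frac1T\int_0^T\ell(x_i)\cdot\frac d{dt}u(x_i)\,dt. \tag{10}$$

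Since $|\ell|\le1$, the speed bound follows.

Let $\omega_i=\limsup_{s,t\to\infty}|u(x_i(t))-u(x_i(s))|$. Because $Du^\top\ell$ is bounded and $\limsup\overline{|\dot x_i|}\le C$, we have $\limsup|I_i|\le C$. For any $t_0$, integration by parts also gives

$$I_i=o(1)+\frac1T\int_{t_0}^T\big(u(x_i(t))-u(x_i(t_0))\big)\cdot D\ell(x_i)\,\dot x_i\,dt.$$

Letting $T\to\infty$ and then $t_0\to\infty$ yields $\limsup|I_i|\le C\omega_i$. By (10), $\frac1n\sum_i\min(\omega_i,1)\ge2c$ for some $c>0$. Hence at least $cn$ indices have $\omega_i\ge c$.

**Claim 2.** If $g=\nabla\phi$, then $W=-\frac d{dt}\int\phi\,d\mu$, so $\overline W\to0$. By (8), $\limsup\overline{S^2}\le C/n$. Since $|\dot x_i|\le S$ and $\|Du(x)\|\le C\langle x\rangle$, we have $\operatorname{Speed}(T)\le C\,\overline{M_1S}$. Apply Cauchy–Schwarz and Lemma A.3.

**Median bandwidth.** Lemma A.3 uses only pointwise estimates, which are uniform over $[\sigma_-,\sigma_+]$. Lemma A.4 is uniform as well, by passing to a convergent subsequence of bandwidths. The clipped median is Lipschitz for the norm $\max_i|x_i|$, with a constant independent of $n$. Thus $\sum_i|\nabla_{x_i}\sigma|\le C$ almost everywhere. The divergence of $B$ gains the term $\sum_i\partial_\sigma v_\mu(x_i)\cdot\nabla_{x_i}\sigma$. This is bounded in absolute value by $CM_1$ and can be included in $R$. The rest of the proof is unchanged. $\square$

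We now turn to quadratic objectives with $\mathcal P\subset\Omega$. Put $\mathcal P_a=\{x\in\mathcal P:\lambda_a^*(x)=0\}$. For $\theta:\Omega\to\mathbb R^m$, let $\psi_\theta=\sum_a\theta_a\nabla f_a$. By (1),

$$g^*\cdot\psi_\theta=\Big(\sum_a\theta_a\Big)|g^*|^2+\sum_a\theta_as_a. \tag{11}$$

We seek $\theta$ such that

$$\theta_a>0\text{ on }\mathcal P_a\text{ for every }a,\qquad\nabla\cdot\psi_\theta<0\text{ on }\mathcal P. \tag{12}$$

When $\sum_a\theta_a=0$, we specify only the first $m-1$ coordinates, and $\psi_\theta=\sum_{a<m}\theta_a\nabla u_a$.

**Lemma A.5.** *Let $\mathcal C$ be a vector space of smooth maps $\theta$ with $\sum_a\theta_a=0$. Suppose one of them satisfies the first condition in (12), but none satisfies both. Then there are finite nonnegative measures $\nu\ne0$ on $\mathcal P$ and $\nu_a$ on $\mathcal P_a$ such that*

$$\int\nabla\cdot\psi_\theta\,d\nu=\sum_a\int\theta_a\,d\nu_a\qquad\text{for all }\theta\in\mathcal C. \tag{13}$$

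*Proof.* The tuples $(-\nabla\cdot\psi_\theta,\theta_1,\dots,\theta_m)$ form a subspace of $C(\mathcal P)\times\prod_aC(\mathcal P_a)$ that misses the open cone of strictly positive tuples. The Hahn–Banach and Riesz theorems give nonnegative measures, not all zero, satisfying (13). If $\nu=0$, a map satisfying the first condition in (12) forces every $\nu_a=0$, which is impossible. $\square$

**Lemma A.6.** *Use either kernel, and let $K\subset\Omega$ be compact. Given $c_0,C_0>0$, there are $c,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. Let $X\in K^n$ be a rest point with $S\ge c_0\alpha$. Suppose every $k(\cdot,x_i)$ is within $C_0\alpha^2$ of a subspace $\mathcal E\subset\mathcal H$ of dimension $r$, where $r\log(1/\alpha)\le cn$. Then every linearization at $X$ has an eigenvalue with real part at least $c\alpha$. Moreover, every rest point in $K^n$ has $S\le C\alpha$.*

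*Proof.* The reproducing property gives $\|Dv_\mu\|\le CS$ on $K$. Together with (6), this proves $S\le C\alpha$ at every rest point in $K^n$. Thus the block diagonal matrix $J_0=\operatorname{diag}(Dv_\mu(x_i))$ satisfies

$$\|J_0\|\le C\alpha,\qquad\operatorname{tr}J_0\ge c_0^2n\alpha.$$

By (5), $J=J_0+E\Gamma$, where

$$\Gamma w=\frac1n\sum_jD_y\xi(\cdot,x_j)w_j\in\mathcal H^d,\qquad E\psi=(\psi(x_i))_{i\le n}.$$

Since $g^*$ is Lipschitz near $K$, we have $\|\Gamma\|\le C/\sqrt n$. Also $\|E\|\le\sqrt n$. If $\pi$ is the orthogonal projector onto $\mathcal E^d$, then $\|E(I-\pi)\|\le C_0\alpha^2\sqrt n$.

Write $J=N+L$ with $L=E\pi\Gamma$. Then $\|N-J_0\|\le C\alpha^2$, so for small $\alpha$,

$$\|N\|\le C\alpha,\qquad\operatorname{tr}N\ge\tfrac12c_0^2n\alpha,\qquad\|L\|\le C,\qquad\operatorname{rank}L\le rd.$$

Take $z=C_1\alpha$, with $C_1$ a large constant such that $z\ge2\|N\|$. Apply $\log|1-\zeta|\le-\operatorname{Re}\zeta+|\zeta|^2/2$ to the eigenvalues of $N/z$. For $C_1$ large enough, there is a constant $\kappa>0$ with

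$$\log|\det(I-N/z)|\le-\frac{\operatorname{tr}N}z+\frac{nd\|N\|^2}{2z^2}\le-2\kappa n.$$

The rank bound gives

$$|\det(I-(zI-N)^{-1}L)|\le(1+C/\alpha)^{rd}\le e^{\kappa n},$$

provided $c$ is small. Multiplying the two determinants yields $|\det(I-J/z)|\le e^{-\kappa n}$. So some eigenvalue $\zeta$ of $J$ satisfies $|1-\zeta/z|\le e^{-\kappa/d}$, and hence $\operatorname{Re}\zeta\ge(1-e^{-\kappa/d})C_1\alpha$. $\square$

We need two elementary approximation facts.

**(G1)** The Gaussian kernel has the features

$$\frac{y^\beta e^{-|y|^2/2\sigma^2}}{\sigma^{|\beta|}\sqrt{\beta!}},$$

indexed by multi-indices $\beta$. Its feature map is therefore real analytic, and its Hilbert space contains every polynomial times $e^{-|y|^2/2\sigma^2}$. These functions are dense in $C^1$ on closed balls. Composition with $F$ maps the Gaussian space on $\mathbb R^m$ contractively onto the space of the objective kernel.

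**(G2)** Let a Hilbert-valued map be real analytic near a compact subset of $\mathbb R^l$. For small $\alpha$, its values on that set lie within $\alpha^2$ of a subspace of dimension $C\log^l(1/\alpha)$. Indeed, cover the set by finitely many balls on which the Taylor series converge geometrically, and take the span of the coefficients up to degree $C\log(1/\alpha)$.

*Proof of Theorem 3.2.* **Claim 1.** Let $\mathcal C$ consist of all smooth maps on $\Omega$ with $\sum_a\theta_a=0$. Let $\tilde\lambda(x)$ minimize $|\sum_a\lambda_a\nabla f_a(x)|$ subject only to $\sum_a\lambda_a=1$. It is smooth on $\Omega$, and $\tilde\lambda(x_\lambda)=\lambda$. So $\theta_a=1/m-\tilde\lambda_a$ satisfies the first condition in (12). Suppose no member of $\mathcal C$ satisfies both, and take the measures of Lemma A.5.

Let $\Pi(x)$ be the orthogonal projector onto $\ker Du(x)$, and put $\tilde g=\Pi\nabla f_m$. For every fixed $\lambda$ we have $\tilde g=\Pi\nabla f_\lambda$. Hence $\tilde g(x_\lambda)=0$ and $D\tilde g(x_\lambda)=\Pi(x_\lambda)H_\lambda$. Near $x_\lambda$ with $\lambda$ interior we have $g^*=\tilde g$, which also justifies the formula for $Dg^*$ in Section 3.2.

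Choose $\theta_a=\tilde g\cdot(D\tilde g\,\nabla u_a)$ for $a<m$. Then $\theta=0$ on $\mathcal P$, and

$$\nabla\cdot\psi_\theta(x_\lambda)=\sum_{a<m}|\Pi(x_\lambda)H_\lambda\nabla u_a(x_\lambda)|^2=:\tau(\lambda).$$

By (13), $\nu$ is carried by $\{x_\lambda:\tau(\lambda)=0\}$. The function $\tau$ is real analytic near $\Lambda$ in its affine hull. By hypothesis it is not identically zero, so its zero set is null. Since $\lambda\mapsto u(x_\lambda)$ is smooth, the pushforward $u_\#\nu$ is carried by a null subset of $\mathbb R^{m-1}$.

Now take $h\in C_c^\infty(\mathbb R^{m-1})$ and $b<m$, and choose

$$(\theta_a)_{a<m}=h(u)\,(Du\,Du^\top)^{-1}e_b.$$

On $\mathcal P$ we have $\nabla\cdot\psi_\theta=\partial_bh(u)+O(\|h\|_\infty)$. Thus (13) gives $|\int\partial_bh\,d(u_\#\nu)|\le C\|h\|_\infty$. The gradient of $u_\#\nu$ is therefore a finite measure, so $u_\#\nu$ has a density. As it is nonzero and carried by a null set, this is a contradiction. Hence some $\theta$ satisfies (12).

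Add a small positive constant to every coordinate of this $\theta$. Then (12) still holds and $\sum_a\theta_a>0$. By compactness and continuity of $\lambda^*$, there is a neighborhood $U$ of $\mathcal P$ in which $\theta_a>0$ wherever $\lambda_a^*=0$. Using a cutoff supported in $U$ and equal to one near $\mathcal P$, interpolate between $\theta$ and $(1,\dots,1)$. The result is smooth on $\mathbb R^d$ and satisfies

$$\sum_a\theta_a>0\text{ on }K,\qquad\theta_a>0\text{ on }K\cap\{\lambda_a^*=0\},\qquad\nabla\cdot\psi_\theta<0\text{ on }\mathcal P.$$

These are strict inequalities on compact sets. By (G1), they persist when each $\theta_a$ is replaced by a suitable polynomial times a Gaussian. The gradients $\nabla f_a$ are affine, so now $\psi_\theta\in\mathcal H^d$.

By (1) and (11), $g^*\cdot\psi_\theta\ge c|g^*|^2$ on $K$. Since $g^*$ vanishes only on $\mathcal P$, we also have $-\nabla\cdot\psi_\theta\ge c-C|g^*|^2$ on $K$. For small $\alpha$, (3) and Cauchy–Schwarz give

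$$S(\mu)\ge c\Big(\alpha+\int|g^*|^2\,d\mu\Big). \tag{14}$$

**Claim 2.** The trajectories in question are relatively compact in $\Omega^n$, and $|R|\le C$ on $K^n$. Lemmas A.1 and A.2 and Claim 1 give $\liminf\overline W\ge c\alpha^2-C\alpha/n$. Moreover,

$$W=-\frac d{dt}\int f_m\,d\mu-\frac1n\sum_i\sum_{a<m}\lambda_a^*(x_i)\frac d{dt}u_a(x_i).$$

So $\overline W\le\operatorname{Speed}(T)+o(1)$, and the claim follows.

**Claim 3.** Strong convexity of $f_{\lambda^*(x)}$ gives $|g^*(x)|\ge c_1\operatorname{dist}(x,\mathcal P)$. At a rest point, (14) and $S\le C\alpha$ imply $\int\operatorname{dist}(x,\mathcal P)^2\,d\mu\le C\alpha$. Therefore at most $Cn\sqrt\alpha$ particles are farther than $\alpha^{1/4}$ from $\mathcal P$. Include their features $k(\cdot,x_i)$ in $\mathcal E$.

For each other particle, expand $k(\cdot,x_i)$ to degree seven around a nearest point $x_\lambda$. The error in $\mathcal H$ is $O(\alpha^2)$. Apply (G2), with $l=m-1$, to the finitely many analytic maps $\lambda\mapsto\partial_y^\beta k(\cdot,x_\lambda)$ with $|\beta|\le7$, and add the resulting subspaces to $\mathcal E$. Every $k(\cdot,x_i)$ is now within $C\alpha^2$ of $\mathcal E$, and

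$$\dim\mathcal E\le C\log^{m-1}(1/\alpha)+Cn\sqrt\alpha.$$

Lemma A.6 applies when $\alpha$ is small and $n\ge C\log^m(1/\alpha)$. $\square$

*Proof of Theorem 3.3.* **Claim 1.** For $a<m$, let $w_a=z_m-z_a$, so that $\nabla u_a=Aw_a$. Define

$$Q_1=[w_a^\top Aw_b],\qquad Q_2=[w_a^\top A^2w_b],\qquad Z=Q_1^{-1}Q_2.$$

The matrix $Z$ is invertible, and by hypothesis it is not scalar. Since $x_\lambda=\sum_a\lambda_az_a$, the map

$$\beta(x)=Q_1^{-1}(u(z_m)-u(x))$$

satisfies $\beta(x_\lambda)=(\lambda_a)_{a<m}$. It identifies $\mathcal P$ with the standard simplex $\Sigma\subset\mathbb R^{m-1}$, and $\mathcal P_a$ with a facet. The inward normals of the facets are $e_1,\dots,e_{m-1}$ and $e_m:=-\sum_{a<m}e_a$.

Let $\mathcal C$ consist of the maps $\theta_a=e_a\cdot h(\beta(x))$, with $h:\mathbb R^{m-1}\to\mathbb R^{m-1}$ smooth. The choice $h_a(y)=1/m-y_a$ satisfies the first condition in (12). Direct differentiation gives

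$$\nabla\cdot\psi_\theta=-\big(\nabla\cdot(Zh)\big)\circ\beta.$$

Suppose no member of $\mathcal C$ satisfies (12). Transporting the measures of Lemma A.5 to $\Sigma$, we obtain

$$Z^\top\nabla\nu=\sum_{a=1}^me_a\nu_a$$

as distributions on $\mathbb R^{m-1}$. So $\nabla\nu$ is a finite measure carried by $\partial\Sigma$. It follows that $\nu$ has a density, and that this density is a positive constant on $\Sigma$.

On the relative interior of facet $a$, the measure $\nabla\nu$ is thus a positive multiple of $e_a$ times surface measure. Of the measures on the right side, only $\nu_a$ charges that set. Hence $Z^\top e_a$ is parallel to $e_a$ for all $m$ indices. The first $m-1$ relations make $Z$ diagonal, and the last makes it scalar. This is a contradiction.

So some $\theta\in\mathcal C$ satisfies (12). It is a smooth function of $F$. By (G1), we may replace its first $m-1$ coordinates by elements of $\mathcal H$, keeping (12) and $\sum_a\theta_a=0$. The vectors $\nabla u_a$ are constant, so $\psi_\theta\in\mathcal H^d$.

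On a small compact neighborhood $K$ of $\mathcal P$, we have $\nabla\cdot\psi_\theta\le-c$, and $\theta_a>0$ wherever $\lambda_a^*=0$. By (11), $g^*\cdot\psi_\theta\ge0$ there. Now (3) gives $S(\mu)\ge c\alpha$ for every probability measure on $K$.

The speed bound follows exactly as in Claim 2 of Theorem 3.2. For instability, apply (G2) to the Gaussian feature map on $F(K)\subset\mathbb R^m$, and compose with $F$. This gives $\dim\mathcal E\le C\log^m(1/\alpha)$, so Lemma A.6 applies for $n\ge C\log^{m+1}(1/\alpha)$.

**Claim 2.** Put

$$w=z_2-z_1,\qquad Q=w^\top Aw,\qquad y_t=z_1+tw,\qquad\varphi(t)=\tfrac12\operatorname{dist}(t,[0,1])^2.$$

Then $\nabla f_1(y_t)=tAw$ and $\nabla f_2(y_t)=(t-1)Aw$, so $g^*(y_t)=\varphi'(t)Aw$.

Every $\psi\in\mathcal H^d$ has the form $\Psi\circ F$, where $\Psi$ and its first derivatives are bounded. With $h(t)=Aw\cdot\psi(y_t)$, the chain rule gives $\nabla\cdot\psi(y_t)=h'(t)/Q$. Let $\mu_\alpha$ be the law of $y_t$ when $t$ has density proportional to $e^{-Q\varphi(t)/\alpha}$. The right side of (3) is proportional to

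$$\int_{\mathbb R}\Big(\varphi'h-\frac\alpha Qh'\Big)e^{-Q\varphi/\alpha}\,dt,$$

which vanishes by integration by parts. Thus $v_{\mu_\alpha}\equiv0$. By dominated convergence, the law of $t$ tends to the uniform law on $[0,1]$ as $\alpha\to0$. $\square$
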